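# The Airy Kernel and Painlevé II, Term by Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracy and Widom expressed the Fredholm determinant of the Airy kernel on a half-line $(s,\infty)$ through a solution of the second Painlevé equation. They also found a system of partial differential equations for a finite union of intervals bounded below. We give an elementary proof of both results. The terms of the Neumann series, and of the series for the logarithm of the determinant, are integrals of products of Airy functions arranged along a path or around a cycle. Two differentiations cut a path into three pieces, which gives the Painlevé equation, and a cycle into two, which gives the formula for the determinant. The differential equations are obtained for every complex multiple $\lambda$ of the kernel, wherever the determinant is nonzero. The integrated formula holds for all real $s$ if $\lambda\notin(1,\infty)$.

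## I. INTRODUCTION AND SUMMARY OF RESULTS

### A. Introduction

The subject of this paper is the Fredholm determinant $D=\det(I-K)$ of the operator on $L^2(J)$ with the *Airy kernel*

$$
K(x,y)=\frac{A(x)A'(y)-A'(x)A(y)}{x-y},\qquad A(x)=\gamma\,\mathrm{Ai}(x),\quad \gamma^2=\lambda .
$$

For $\lambda=1$ and $J=(s,\infty)$ it is the limiting distribution function of the scaled largest eigenvalue in the Gaussian Unitary Ensemble. Tracy and Widom [14] derived an analogue for this kernel of the equations of Jimbo, Miwa, Môri and Sato [8], and deduced from it their formula for $D$ in terms of Painlevé II.

Their proof, which is specialized to the half-line in [15], computes the commutators of $(I-K)^{-1}$ with differentiation and with multiplication by $x$. This leads to a system for four functions $q,p,u,v$, from which three are eliminated with the help of a first integral. A second approach uses the fact that $K$ is the square of a Hankel operator. It goes back to the linear integral equation of Ablowitz and Segur [1] (see also [5,6]). In the recent treatments by Krajenbrink [9] and Bothner [3], resolvent identities give $(\log D)''=-q^2$ and a hierarchy of auxiliary functions, which must then be closed by a relation special to the kernel. A third approach uses a Riemann–Hilbert problem (see, e.g., [2]).

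We obtain the Painlevé equation and the formula for $D$ directly from the series for $q$ and $\log D$. The algebra in the proof consists of the identity

$$
(z_1+\cdots+z_n)^2=\sum_{i=1}^n(-1)^{i-1}z_i^2
+2\sum_{\substack{0<i<j<n\\ i\ \mathrm{odd},\ j\ \mathrm{even}}}(z_i+z_{i+1})(z_j+z_{j+1})
\qquad(n\ \mathrm{odd}).
\tag{1.1}
$$

Its three parts become the three terms of $q''=sq+2q^3$, by the chain rule, Airy's equation and the fundamental theorem of calculus respectively. No commutators, auxiliary unknowns or first integrals are needed. The same method gives the system for several intervals.

Several of the ingredients are old. The "cutting" of an integral used below is a form of Pöppe's product rule for Hankel operators [12] (see also [10], Lemma 1). Rosales [13] solved the KdV and modified KdV equations, among others, by computing a perturbation series to all orders and summing it. Our path integrals correspond, under the Fourier transform, to terms of such series. McCoy, Tracy and Wu [11] treated Painlevé III by a series of multiple integrals. What appears to be new is the use of (1.1) together with a telescoping form of Airy's equation (Lemma 1), and the resulting proof of the two theorems below. We do not discuss the other topics of [14], such as the commuting differential operator and the asymptotics as $s\to-\infty$.

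### B. The Ordinary Differential Equations

Whenever $D\neq0$ we set

$$
Q=(I-K)^{-1}A ,
$$

extended to all real $x$ by $Q(x)=A(x)+\int_JK(x,y)Q(y)\,dy$. For $J=(s,\infty)$ we write $D=D(s)$, and we let $q(s)$ be the value of $Q$ at the end-point $s$.

**Theorem 1** (Tracy and Widom). *Let $\lambda\ne0$ be a complex number. At every real $s$ with $D(s)\neq0$,*

$$
q''=sq+2q^3,\tag{1.2}
$$

$$
(D'/D)'=-q^2 .\tag{1.3}
$$

*For large $s$ we have $D(s)\ne0$, and $q(s)\sim\gamma\,\mathrm{Ai}(s)$ as $s\to+\infty$. If $D$ has no zero in $[s,\infty)$, then*

$$
D(s)=\exp\left(-\int_s^\infty(x-s)\,q(x)^2\,dx\right).\tag{1.4}
$$

*This is the case for every real $s$ when $\lambda\notin(1,\infty)$, and in particular when $\lambda=1$. Finally, wherever $D$ and $q$ are nonzero, $R=D'/D$ satisfies*

$$
\frac12\left(\frac{R''}{R'}\right)'-\frac{R}{R'}+R'=0.\tag{1.5}
$$

### C. The System of Partial Differential Equations

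Now let

$$
J=\bigcup_{j=1}^m(a_{2j-1},a_{2j}),\qquad -\infty<a_1<\cdots<a_{2m}\le\infty .
$$

If $a_{2m}=\infty$, the index $2m$ is omitted from all formulas. Let $P=(I-K)^{-1}A'$, and let $R(x,y)$ be the kernel of $K(I-K)^{-1}$. Like $Q$, these extend smoothly beyond $J$ by their integral equations. Put

$$
q_j=Q(a_j),\quad p_j=P(a_j),\quad R_{jk}=R(a_j,a_k),\quad u=\int_JAQ,\quad v=\int_JAP .
$$

**Theorem 2** (Tracy and Widom). *For every complex $\lambda$, the following hold wherever $D\neq0$. For $j\neq k$,*

$$
R_{jk}=\frac{q_jp_k-p_jq_k}{a_j-a_k},\tag{1.6}
$$

$$
\frac{\partial q_j}{\partial a_k}=(-1)^kR_{jk}\,q_k,\qquad
\frac{\partial p_j}{\partial a_k}=(-1)^kR_{jk}\,p_k .\tag{1.7}
$$

*For every $j$,*

$$
\frac{\partial q_j}{\partial a_j}=p_j-uq_j-\sum_{k\ne j}(-1)^kR_{jk}\,q_k,\tag{1.8}
$$

$$
\frac{\partial p_j}{\partial a_j}=(a_j-2v)q_j+up_j-\sum_{k\ne j}(-1)^kR_{jk}\,p_k,\tag{1.9}
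$$

$$
\frac{\partial u}{\partial a_j}=(-1)^jq_j^2,\qquad
\frac{\partial v}{\partial a_j}=(-1)^jp_jq_j,\qquad
\frac{\partial\log D}{\partial a_j}=-(-1)^jR_{jj},\tag{1.10}
$$

$$
R_{jj}=p_j^2-a_jq_j^2-2p_jq_ju+2q_j^2v+\sum_{k\neq j}(-1)^k\frac{(q_jp_k-p_jq_k)^2}{a_j-a_k}.\tag{1.11}
$$

Our proof of Theorem 1 does not depend on Theorem 2, so we give it first.

## II. THE ORDINARY DIFFERENTIAL EQUATIONS

### A. Reduction to Power Series

By Airy's equation $A''(x)=xA(x)$, the $t$-derivative of $A(x+t)A'(y+t)-A'(x+t)A(y+t)$ is $(y-x)A(x+t)A(y+t)$. Integration gives the known representation [5]

$$
K(x,y)=\int_0^\infty A(x+t)A(t+y)\,dt.\tag{2.1}
$$

The function $A$ and each of its derivatives are $O(e^{-x})$ on the real line. This justifies the differentiations under the integral sign and the changes in order of integration below, and it removes all boundary terms at $+\infty$.

By (2.1) and the same bound, $K$ is a product of two Hilbert–Schmidt operators. Once each interval of $J$ is mapped affinely onto a fixed one, these depend smoothly on the end-points. So $D$ is entire in $\gamma$, and where $D\neq0$ the quantities defined above are jointly smooth in all variables and holomorphic in $\gamma$. For fixed $J$ the set $\{\gamma: D\neq0\}$ is connected and contains $0$. It is therefore enough to verify (1.2), (1.3) and Theorem 2 as identities of power series in $\gamma$, using

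$$
(I-K)^{-1}=\sum_{k\ge0}K^k,\qquad \log D=-\sum_{k\ge1}\frac{\operatorname{tr}K^k}{k}.\tag{2.2}
$$

### B. Products of Airy Functions

Our integrands will be the products

$$
\Pi_n=\prod_{i=1}^nA(s+x_{i-1}+x_i).
$$

We picture $x_0,\dots,x_n$ as the vertices of a path and the factors as its edges.

Let $z_i$ denote differentiation of the $i$th factor. More precisely, a polynomial in the $z_i=\partial/\partial t_i$ is applied to $A(t_1)\cdots A(t_n)$, and afterwards we set $t_i=s+x_{i-1}+x_i$. Write $\partial_s=\partial/\partial s$ and $\partial_i=\partial/\partial x_i$. By the chain rule,

$$
\partial_s=z_1+\cdots+z_n,\qquad \partial_i=z_i+z_{i+1}\quad(0<i<n).\tag{2.3}
$$

Airy's equation says that $z_i^2\Pi_n=(s+x_{i-1}+x_i)\Pi_n$. The alternating sum of these relations telescopes:

$$
\sum_{i=1}^n(-1)^{i-1}z_i^2\,\Pi_n=
\begin{cases}(s+x_0+x_n)\,\Pi_n,& n\ \text{odd},\\ (x_0-x_n)\,\Pi_n,& n\ \text{even}.\end{cases}\tag{2.4}
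$$

**Lemma 1.** *For odd $n$,*

$$
\partial_s^2\,\Pi_n=(s+x_0+x_n)\,\Pi_n+2\sum_{\substack{0<i<j<n\\ i\ \mathrm{odd},\ j\ \mathrm{even}}}\partial_i\partial_j\,\Pi_n .
$$

*Proof.* By (2.3) and (2.4) we need only prove (1.1), which is trivial for $n=1$. Put $Z=z_1+\cdots+z_{n+1}$. When $n$ is replaced by $n+2$, the square minus the alternating sum increases by

$$
(Z+z_{n+2})^2-(Z-z_{n+1})^2+z_{n+1}^2-z_{n+2}^2=2Z\,(z_{n+1}+z_{n+2}).
$$

Since $Z=(z_1+z_2)+\cdots+(z_n+z_{n+1})$, this is the contribution of the new terms of the double sum, those with $j=n+1$. ∎

### C. Derivation of the Equations

Take $J=(s,\infty)$ and translate it to $(0,\infty)$. By (2.1), $K$ becomes $H^2$, where $H$ has kernel $A(s+x+y)$. Define the path and cycle integrals

$$
h_n(s)=\int_{(0,\infty)^{n-1}}\Pi_n\Big|_{x_0=x_n=0}\,dx_1\cdots dx_{n-1},\qquad
c_n(s)=\int_{(0,\infty)^{n}}\Pi_n\Big|_{x_0=x_n}\,dx_1\cdots dx_n ,
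$$

with $h_1=A(s)$. Both are of degree $n$ in $\gamma$, and (2.2) gives

$$
q=h_1+h_3+h_5+\cdots,\qquad \log D=-\sum_{k\geq1}\frac{c_{2k}}{k}.\tag{2.5}
$$

If an integrand is a derivative $\partial_iF$, then integration over $x_i$ replaces it by $-F|_{x_i=0}$. The two edges at the vertex $x_i$ then no longer share a variable. We call this *cutting* at $x_i$.

*A path is cut into three.* Set $x_0=x_n=0$ in Lemma 1 and integrate. Cutting at $x_i$ and $x_j$ turns the integral of $\partial_i\partial_j\Pi_n$ into $h_i\,h_{j-i}\,h_{n-j}$. The conditions on $i$ and $j$ say exactly that these three lengths are positive and odd. Hence

$$
h_n''=s\,h_n+2\sum_{\substack{n_1+n_2+n_3=n\\ n_1,n_2,n_3\ \mathrm{odd}}}h_{n_1}h_{n_2}h_{n_3}.
$$

This is the term of degree $n$ in (1.2).

*A cycle is cut into two.* On a cycle of length $n=2k$ we have (2.3) and also $\partial_n=z_n+z_1$. Each edge has one odd and one even vertex, so

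$$
\partial_s=\partial_1+\partial_3+\cdots+\partial_{2k-1}=\partial_2+\partial_4+\cdots+\partial_{2k}.
$$

Thus $\partial_s^2$ is the sum of $\partial_i\partial_j$ over all odd $i$ and even $j$. Cutting at $x_i$ and $x_j$ leaves two paths of odd length. For each of the $k$ values of $i$, the length of the path running forward from $x_i$ to $x_j$ takes each value $1,3,\dots,2k-1$ once. Hence

$$
c_{2k}''=k\sum_{\substack{n_1+n_2=2k\\ n_1,n_2\ \mathrm{odd}}}h_{n_1}h_{n_2}.
$$

After division by $-k$, this is the term of degree $2k$ in (1.3).

### D. Integration of the Equations

The remaining steps are standard. Fix $\gamma$. Since $\mathrm{Ai}'/\mathrm{Ai}\to-\infty$ at $+\infty$, for large $s$ we have $|A(s+x)|\le|A(s)|e^{-x}$ for all $x\geq0$. Then $\|H\|\le|A(s)|<1$ and $|h_n|,|c_n|\le|A(s)|^n$. So $D\ne0$, the expansions (2.5) are valid at this $\gamma$, and

$$
q=A+O(|A|^3),\qquad \log D\to0\qquad(s\to+\infty).
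$$

Suppose $D$ has no zero in $[s,\infty)$, and continue $\log D$ along this half-line. By (1.3), the function $\log D(t)+\int_t^\infty(x-t)q(x)^2dx$ has zero second derivative there. It tends to zero at $+\infty$, so it vanishes. This is (1.4).

To locate the zeros of $D$ we use the usual argument (cf. [6,9]). Let $H_1$ be $H$ with $\gamma=1$. For nonzero $f\in L^2(0,\infty)$ put

$$
g(x)=\int_0^\infty\mathrm{Ai}(s+x+y)f(y)\,dy .
$$

The Fourier transform of $\mathrm{Ai}$ is $e^{i\xi^3/3}$, which has modulus one, so $\|g\|_{L^2(\mathbb R)}=\|f\|$. Since $g$ is entire and not identically zero, it cannot vanish on $(-\infty,0)$. Its restriction to $(0,\infty)$ is $H_1f$, so $\|H_1f\|<\|f\|$. As $H_1$ is self-adjoint, the eigenvalues of $H_1^2$ lie in $[0,1)$. Therefore $D=\det(I-\lambda H_1^2)$ can vanish only if $\lambda\in(1,\infty)$.

It remains to prove (1.5). Suppose first that $\lambda\notin(1,\infty)$, so that $R=\int_s^\infty q^2$ by (1.4). By (1.2), the function $(q')^2-sq^2-q^4$ has derivative $-q^2$. It tends to zero at $+\infty$, since $q\to0$ and $q''\to0$ imply $q'\to0$. Hence

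$$
R=(q')^2-sq^2-q^4 ,
$$

and by continuation in $\gamma$ this holds wherever $D\neq0$. Using $R'=-q^2$ we get

$$
\frac12\left(\frac{R''}{R'}\right)'=\left(\frac{q'}{q}\right)'=s+2q^2-\frac{(q')^2}{q^2}=q^2-\frac{R}{q^2}=-R'+\frac R{R'} .
$$

This completes the proof of Theorem 1. ∎

## III. THE SYSTEM OF PARTIAL DIFFERENTIAL EQUATIONS

### A. Paths with Two Kinds of Vertices

For general $J$ we introduce $s$ by replacing $A(x)$ with $A(s+x)$ in all the definitions. At the end we shall set $s=0$. The replacement has the same effect as translating $J$, $x$ and $y$ by $s$. So, with a dot for $\partial_s$ and a prime for $\partial/\partial x$,

$$
\dot F=F'+\sum_k\frac{\partial F}{\partial a_k}\quad(F=Q,P),\qquad\quad
\dot f=\sum_k\frac{\partial f}{\partial a_k}\quad(f=q_j,\,p_j,\,u).\tag{3.1}
$$

Substitute (2.1) into the Neumann series. We again obtain integrals of the $\Pi_n$, but now the vertices alternate between two kinds. An interior vertex is *white* if it is integrated over $(0,\infty)$, and *black* if it is integrated over $J$. An end of a path is one of the following:

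- a black vertex fixed at a real number $x$, denoted by $x$;
- a white vertex fixed at $0$, denoted by $\circ$;
- a white vertex fixed at $0$ whose edge carries $A'$ in place of $A$, denoted by $\circ'$.

Let $[\alpha,\beta]$ be the sum, over all possible lengths $n\geq1$, of the integrals of the alternating paths with ends $\alpha$ and $\beta$. Reversing the paths shows that $[\alpha,\beta]=[\beta,\alpha]$. The Neumann series now read

$$
R(x,y)=[x,y],\quad Q(x)=[x,\circ],\quad P(x)=[x,\circ'],\quad u=[\circ,\circ],\quad v=[\circ,\circ'] .
$$

A path with a marked interior vertex is the same thing as a pair of paths joined at that vertex. So applying $\sum\partial_i$ to the integrands, with the sum over the interior vertices of one color, turns $[\alpha,\beta]$ into

$$
-[\alpha,\circ]\,[\circ,\beta]\quad\text{(white)},\qquad\qquad
\sum_k(-1)^k[\alpha,a_k]\,[a_k,\beta]\quad\text{(black)}.\tag{3.2}
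$$

In the black case we have used $\int_JF'=\sum_k(-1)^kF(a_k)$.

### B. Derivation of the Equations

*Moving one end-point.* The number $a_k$ enters $[\alpha,\beta]$ only as a limit of integration for the black vertices. So, with the ends held fixed,

$$
\frac{\partial}{\partial a_k}[\alpha,\beta]=(-1)^k[\alpha,a_k]\,[a_k,\beta].\tag{3.3}
$$

Applied to $Q$, $P$, $u$ and $v$, this is (1.7) and the first two equations of (1.10). In the same way, each of the $r$ black vertices of the cycle $\operatorname{tr}K^r$ contributes $(-1)^jK^r(a_j,a_j)$ to its $a_j$-derivative. By (2.2) this gives the third equation of (1.10).

*The resolvent kernel.* In a path for $R(x,y)$ the length $n$ is even and the white vertices are the odd ones. By (2.3) and (2.4),

$$
(x-y)\,\Pi_n=\sum_{i\ \mathrm{odd}}\partial_i\,(z_i-z_{i+1})\,\Pi_n .
$$

Cutting gives the familiar formula [7]

$$
(x-y)R(x,y)=-[x,\circ'][\circ,y]+[x,\circ][\circ',y]=Q(x)P(y)-P(x)Q(y),\tag{3.4}
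$$

and hence (1.6).

*Translation.* Each edge has exactly one white vertex. So $\partial_s$ is the sum of the $\partial_i$ over the interior white vertices, plus $z_1$ if the left end is white, plus $z_n$ if the right end is white. By (3.2),

$$
\dot Q=P-uQ,\qquad \dot u=2v-u^2.\tag{3.5}
$$

Next apply Lemma 1 to the paths for $Q(x)=[x,\circ]$. Here $x_i$ is white and $x_j$ is a later black vertex, so two applications of (3.2) give

$$
\ddot Q=(s+x)Q-2\,[x,\circ]\sum_k(-1)^k[\circ,a_k]\,[a_k,\circ]
=\Big(s+x-2\sum_k(-1)^kq_k^2\Big)Q .\tag{3.6}
$$

(At the points $x=a_j$ this is, up to normalization, the coupled Painlevé II system of Claeys and Doeraene [4].) By (1.10) and (3.1), the last sum is $\dot u$. Differentiating $P=\dot Q+uQ$ and using (3.5) and (3.6), we obtain

$$
\dot P=(s+x-2\dot u)Q+\dot uQ+u(P-uQ)=(s+x-2v)Q+uP.
$$

Setting $s=0$ and $x=a_j$ gives

$$
\dot q_j=p_j-uq_j,\qquad \dot p_j=(a_j-2v)q_j+up_j.\tag{3.7}
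$$

By (3.1), the left sides are the sums of the derivatives with respect to all the $a_k$. Subtracting those with $k\neq j$, which are given by (1.7), leaves (1.8) and (1.9).

Finally, (3.4) gives $R_{jj}=Q'(a_j)p_j-P'(a_j)q_j$, while (3.1) and (3.3) give

$$
Q'(a_j)=\dot q_j-\sum_k(-1)^kR_{jk}\,q_k,\qquad P'(a_j)=\dot p_j-\sum_k(-1)^kR_{jk}\,p_k .
$$

On substitution the terms with $k=j$ cancel, and

$$
R_{jj}=\dot q_jp_j-\dot p_jq_j+\sum_{k\ne j}(-1)^kR_{jk}\,(q_jp_k-p_jq_k).
$$

By (3.7) and (1.6) this is (1.11), and Theorem 2 is proved. ∎
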